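\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\LRU}{\textsc{Lru}}
\newcommand{\ARC}{\textsc{Arc}}
\newcommand{\CAR}{\textsc{Car}}
\newcommand{\OPT}{\textsc{Opt}}
\newcommand{\CLOCK}{\textsc{Clock}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Competitiveness Ratios of ARC and CAR\\
with Unit Learning Rate Are Exactly $N+1$ and $2N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Adaptive Replacement Cache} (\ARC) and \emph{CLOCK with Adaptive
Replacement} (\CAR) divide a cache between recently and frequently used pages,
and move the dividing line as requests arrive. For a cache of size $N$ and
learning rate $1$, Consuegra et al.\ placed the competitiveness ratio of \ARC\
between $N+1$ and $4N$, and that of \CAR\ between $N+1$ and $18N$. They asked
for the true values. We show that in this setting, for every $N\ge2$, the ratio
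is exactly $N+1$ for \ARC\ and exactly $2N$ for \CAR. When the offline algorithm
has a smaller cache, we reduce their upper bounds by factors of at least $4$
and $3$, respectively. We also treat the faster learning rate with which the
two algorithms were originally published. With that rate and equal cache sizes,
\ARC\ is $(2N+1)$-competitive and \CAR\ is $3N$-competitive. However, against
an offline cache of size $N_O\ge3$, the ratio of \ARC\ with the original rate is
at least $N_O/2$ for every $N\ge N_O$.
\end{abstract}

\section{Introduction}

The self-tuning policy \ARC\ of Megiddo and Modha \cite{MM03} and its relative
\CAR, due to Bansal and Modha \cite{BM04}, were designed as replacements for
\LRU\ and \CLOCK. Each keeps pages seen once apart from pages seen repeatedly,
remembers the names of some evicted pages, and uses requests to those names to
decide how much room each group deserves. The size of one such adjustment is
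the \textbf{learning rate}.

In the \textbf{cache replacement problem}, an algorithm holds at most $N$ pages
and pays $1$ whenever it has to fetch a requested page. It is compared with an
optimal offline algorithm \OPT\ that holds $N_O\le N$ pages. Both caches start
empty. An algorithm $A$ is $c$-competitive if the costs satisfy
$C_A\le c\,C_O+c_0$ on every request sequence, where $c_0$ depends only on the
cache sizes. The infimum of such $c$ is its competitiveness ratio. Sleator and
Tarjan \cite{ST85} proved that \LRU\ has ratio $N/(N-N_O+1)$ and that no
deterministic online algorithm does better. Throughout, $N\ge2$, and $N_O=N$
unless we say otherwise.

Consuegra, Martinez, Narasimhan, Rangaswami, Shao and Vietri \cite{CMN15} gave
the first competitive analysis of \ARC\ and \CAR. With the learning rate set to
$1$, they obtained a lower bound of $N+1$ for both, and upper bounds of $4N$
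and $18N$. We know of no later improvement. They left the true ratios as an
open question, which this paper answers.

Our results are the following.
\begin{enumerate}
\item With unit learning rate, the ratio of \ARC\ is exactly $N+1$, only one
  more than that of \LRU.
\item With unit learning rate, the ratio of \CAR\ is exactly $2N$. Here both
  the lower and the upper bound are new.
\item With unit learning rate and $N_O<N$, the ratios of \ARC\ and \CAR\ are at
  most $3(N+1)/(N-N_O+2)$ and $3(N+N_O)/(N-N_O+2)$, respectively.
\item With the original learning rate, which \cite{CMN15} does not cover, the
  ratio of \ARC\ lies in $[N+1,2N+1]$ and that of \CAR\ lies in $[2N,3N]$.
\item With the original learning rate and $3\le N_O\le N$, the ratio of \ARC\
  is at least $N_O/2$. Thus doubling its cache does not give a constant ratio,
  although it does with unit rate.
\end{enumerate}
Table~\ref{tab} compares these bounds with the earlier ones. The upper bounds
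come from potential functions that treat the two algorithms together. Their
common part counts pairs in which a page outside \OPT's cache stands in front
of a page inside it. The exact ratios rest on a trade-off: the more of \OPT's
pages lie outside the frequency list, the fewer such pairs \OPT\ can create in
that list, and the saving pays for the adaptation.

\begin{table}[htb]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Algorithm & Rate & Lower bound & Upper bound & Ratio for $N_O<N$ & Source\\
\hline\hline
\LRU & -- & $N$ & $N$ & $N/(N-N_O+1)$ & \cite{ST85}\\ \hline
\ARC & unit & $N+1$ & $4N$ & $\le 12N/(N-N_O+1)$ & \cite{CMN15}\\
\ARC & unit & $N+1$ & $N+1$ & $\le 3(N+1)/(N-N_O+2)$ & here\\ \hline
\CAR & unit & $N+1$ & $18N$ & $\le 18N/(N-N_O+1)$ & \cite{CMN15}\\
\CAR & unit & $2N$ & $2N$ & $\le 3(N+N_O)/(N-N_O+2)$ & here\\ \hline
\ARC & original & $N+1$ & $2N+1$ & $\ge N_O/2$ \ ($N_O\ge3$) & here\\
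\CAR & original & $2N$ & $3N$ & -- & here\\ \hline
\end{tabular}
\caption{Earlier and new bounds. The third and fourth columns assume $N_O=N$.}
\label{tab}
\end{table}

Section~\ref{sec:bg} specifies the algorithms and reviews related work. The
lower bounds are in Section~\ref{sec:lb}, the upper bounds in
Section~\ref{sec:ub}, and the remaining questions in Section~\ref{sec:concl}.

\section{Previous Work on Adaptive Cache Replacement}
\label{sec:bg}

Both algorithms keep two disjoint lists $L_1=T_1B_1$ and $L_2=T_2B_2$, written
from front to back. The cache is $T_1\cup T_2$, and $B_1\cup B_2$ is the
\emph{history}. A page in neither list is \emph{absent}. The sizes of
$L_i,T_i,B_i$ are $\ell_i,t_i,b_i$. There is also a parameter $p\in[0,N]$,
initially $0$. In \CAR\ a cached page may be \emph{marked}. History pages, and
all pages in \ARC, are unmarked.

Until the cache is full, a miss just puts the requested page, unmarked, at the
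front of $T_1$. Afterwards, on a miss on page $x$, the algorithm selects a side
$i\in\{1,2\}$ as described below and makes these moves.
\begin{description}
\item[Demotion.] The last page of $T_i$ becomes the first page of $B_i$. The
  order of $L_i$ does not change.
\item[Discard.] This move applies only if $x$ is absent. If $\ell_1=N$, the
  last page of $L_1$ is deleted. Otherwise, if $\ell_1+\ell_2=2N$, the last
  page of $L_2$ is deleted.
\item[Insertion.] Page $x$ goes, unmarked, to the front of $T_1$ if it was
  absent, and to the front of $T_2$ if it was in the history.
\end{description}
The new value of $p$ is $p'=\min\{p+\delta,N\}$ if $x\in B_1$, and
$p'=\max\{p-\delta,0\}$ if $x\in B_2$. For all other requests $p'=p$. Once the
cache is full, between requests we have
\[
t_1+t_2=N,\qquad \ell_1\le N,\qquad b_1+b_2\le N .
\]
A discarded page is always a history page, since its list has at least $N$
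pages and only $N-1$ pages are cached at that moment.

\paragraph*{The \ARC\ Algorithm}
A hit moves the page to the front of $T_2$. On a miss, \ARC\ selects $i=1$ if
$t_1=N$, or if $t_1>p'$, or if $x\in B_2$ and $t_1=p'\ge1$. Otherwise it
selects $i=2$. The pseudocode in \cite{MM03,CMN15} discards before it demotes,
and merges the two moves when $t_1=N$. This produces the same lists.

\paragraph*{The \CAR\ Algorithm}
The front of $T_i$ is the tail of its clock, and the last page is the head. A
hit marks the page and does not move it. On a miss, \CAR\ selects $i=1$ if
$t_1\ge\max\{1,p\}$, and $i=2$ otherwise. If the last page of $T_i$ is marked,
it is \emph{recycled}: it loses its mark and moves to the front of $T_2$. The
selection is then repeated, until the last page of $T_i$ is unmarked.

\paragraph*{Learning Rates}
The \emph{unit rate}, used in \cite{CMN15}, is $\delta=1$. The \emph{original
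rate} \cite{MM03,BM04} is $\delta=\max\{1,b_2/b_1\}$ for $x\in B_1$ and
$\delta=\max\{1,b_1/b_2\}$ for $x\in B_2$, so $p$ need not be an integer. The
sizes are read while $x$ is still in the history, before the demotion in \ARC\
and after it in \CAR.

\paragraph*{Related Analyses}
We take several ideas from \cite{CMN15}: including $p$ in the potential,
weighting \OPT's pages by the list that holds them, and giving marked pages an
extra credit. The opening of each round in Theorem~\ref{thm:lb} is also theirs.
Counting inversions goes back to the analysis of move-to-front in \cite{ST85}.
No theorem of these papers is used in our proofs. Exact ratios are known for
some other refinements of \LRU; for instance, \LRU-2 has ratio $2N$ (see the
survey \cite{BFL18}). On the experimental side, Zheng and Yang \cite{ZY26}
report traces on which \ARC\ makes poor use of additional space.
Theorem~\ref{thm:noaug} is a worst-case statement in the same direction.

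\section{Lower Bounds on the Competitiveness of \ARC\ and \CAR}
\label{sec:lb}

\subsection{Lower Bounds for Equal Cache Sizes}

The bound for \ARC\ with unit rate is from \cite{CMN15}. We add one hit per
round, which makes \CAR\ carry a useless page through $T_2$ twice.

\begin{theorem}\label{thm:lb}
With either learning rate, the competitiveness ratio is at least $N+1$ for
\ARC\ and at least $2N$ for \CAR.
\end{theorem}

\begin{proof}
Call a configuration \emph{standard} if $L_1$ is empty, $p\le1$, no page is
marked, and the offline cache equals $T_2$. The sequence
$1,1,2,2,\dots,N,N,N+1,1,N+1$ leads either algorithm to a standard
configuration, with $p=1$ and $T_2=(N+1,1,N,\dots,3)$, if the offline algorithm
evicts page $2$.

We describe a round that starts and ends in a standard configuration. Let $z$
be the first page of $T_2$ and $y$ the last. Request $z$, which \CAR\ marks.
Then request a new page $x$, for which the offline algorithm evicts $z$. As
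long as $z$ stays in the online cache, request the one page of the offline
cache that the online cache lacks. The offline cost of the round is $1$.

The first fault, on $x$, demotes $y$. It discards a page only if $\ell_2=2N$,
and that page is not $y$. All later faults are on history pages and discard
nothing. The second fault, on $y$, demotes $x$ and sets $p=0$. Now $T_1$ is
empty and $N-2$ pages of $T_2$ are behind $z$. The third fault is on
$x\in B_1$, and all later ones are on pages of $B_2$. From the third fault on,
every demotion is from $T_2$.

\ARC\ demotes the $N-2$ pages behind $z$ and then $z$, for a total of $N+1$
faults. \CAR\ demotes the same $N-2$ pages, recycles $z$, demotes the $N-1$
pages that are now behind $z$, and finally demotes $z$. Its total is
$2+(N-2)+(N-1)+1=2N$.

It remains to check that $p\le1$ at the end. In \ARC\ the third fault raises
$p$ to at most $\max\{1,b_2\}\le N-1$, and $N-2$ requests to $B_2$ follow. In
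\CAR\ it raises $p$ to at most $N$, and $2N-3\ge N-1$ such requests follow.
Hence the final configuration is standard, and the round can be repeated
indefinitely.
\end{proof}

\paragraph*{Remark}
Consider the version of \CLOCK\ that inserts pages unmarked, as described in
\cite{CMN15}. The same round, with $z$ the tail page, costs it
$(N-1)+(N-1)+1=2N-1$ faults. So the upper bound of $N$ stated there for \CLOCK\
does not hold for this version.

\subsection{\ARC\ with the Original Rate and a Larger Cache}

\begin{theorem}\label{thm:noaug}
If $3\le N_O\le N$, then \ARC\ with the original learning rate has
competitiveness ratio at least $N_O/2$.
\end{theorem}

\begin{proof}
Put $m=N_O-2$, so that $1\le m\le N-2$. We first reach a configuration with
\begin{equation}\label{eq:conf}
t_1=N-m,\qquad t_2=m,\qquad b_1=1,\qquad b_2=N-1,\qquad p\ge1 .
\end{equation}
Request $2N$ new pages, each twice in a row. Then request a new page, a page of
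$B_2$, and that new page again. Now $L_1$ is empty, $\ell_2=2N$ and $p=N-1$.
Request $N-m$ new pages, which makes $t_1=N-m$. Request pages of $B_2$ until a
page is demoted from $T_1$. Each of these requests lowers $p$ by $1$, so at
that point $p\ge t_1=N-m-1\ge1$. One more new page gives (\ref{eq:conf}).

Let $S$ consist of the first $m+1$ pages of $L_2$. From now on the offline
algorithm keeps $S$ and serves other requests with its one remaining slot. We
maintain (\ref{eq:conf}), together with the property that $S$ lies in $L_2$
and contains its first page. A round has three parts.
\begin{enumerate}
\item Request the page in $B_1$. Since $\delta=N-1$, the parameter becomes $N$.
  The demotion is from $T_2$, and $B_1$ becomes empty.
\item Do the following $m$ times: request the page of $S$ that is farthest back
  in $L_2$. It lies in $B_2$, because $|S|>m=t_2$. Each request lowers $p$ by
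  exactly $1$. The first $m-1$ demote from $T_2$. The last has $p'=N-m=t_1$ and
  demotes from $T_1$.
\item Request a new page. Since $t_1<p$, the demotion is from $T_2$. The page
  in position $N+m$ of $L_2$ is discarded. It is not in $S$, because after
  part 2 all of $S$ lies within the first $m+2$ positions.
\end{enumerate}
The invariants hold again. \ARC\ has made $m+2=N_O$ faults, and the offline
algorithm at most $2$.
\end{proof}

\section{Analyzing \ARC\ and \CAR\ Using Potential Functions}
\label{sec:ub}

\subsection{The common approach}

This subsection applies to both algorithms, both learning rates, and all
$N_O\le N$. As usual, \OPT\ may be assumed to fetch a page only when it is
requested, and to evict a page only to make room. A page is \emph{live} if it
is in \OPT's cache, and \emph{dead} otherwise. The accounting starts just after
the $N$th distinct page has been served. From then on exactly $N_O$ pages are
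live.

A request for $x$ is served in two steps, first by \OPT\ and then by the online
algorithm. Thus $x$ is live throughout the \emph{online step}. Write
$c_A,c_O\in\{0,1\}$ for the two costs of the request. To prove a ratio of
$\rho$, we give a potential $\Phi\ge0$ such that every request satisfies
\begin{equation}\label{eq:goal}
c_A+\Delta\Phi\le\rho\,c_O .
\end{equation}
Primes denote values after the request. We use the quantities
\[
\begin{array}{ll}
k=\text{number of live pages outside }L_2,\qquad & P=\lceil p\rceil,\\[2pt]
u=\text{number of absent live pages}, & \tau=\max\{t_1,P+1\}.
\end{array}
\]
In the online step, only the discard of a live page can increase $u$, and only
the discard of a live page from $L_2$ can increase $k$.

\begin{lemma}\label{lem:side}
Suppose a page is demoted from $T_2$, and $t_1\ge1$ at that moment. Then
$t_1\le P$ if $x$ is absent, and $t_1\le P-1$ if $x\in B_2$. Here $P$ has its
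value from before the request.
\end{lemma}

\begin{proof}
In \CAR\ we have $t_1<p$ in both cases. In \ARC\ we have $t_1\le p$ if $x$ is
absent, and $1\le t_1<p'\le p-1$ if $x\in B_2$.
\end{proof}

\begin{lemma}\label{lem:tau}
If $x\notin B_1$, then $\tau'\le\tau$. If $x\in B_2$ and $t_1\ge1$, then either
$\tau'\le\tau-1$, or $t_1=1$ and $t_1'=0$.
\end{lemma}

\begin{proof}
For $x\notin B_1$, the value $P$ does not grow. The size $t_1$ grows only if
$x$ is absent and the demotion is from $T_2$, and then $t_1'\le P+1$ by
Lemma~\ref{lem:side}.

Let $x\in B_2$ and $t_1\ge1$. By Lemma~\ref{lem:side}, either $t_1'\le t_1-1$
or $t_1'=t_1\le P-1$. In both cases $t_1'\le\tau-1$. Also
$P'+1\le\max\{P,1\}$. Hence $\tau'\le\tau-1$ if $\tau\ge2$. If $\tau=1$, then
$t_1=1$ and $t_1'=0$.
\end{proof}

An \emph{inversion} is a pair $(v,y)$ of pages in the same list $L_i$ such that
$v$ is dead, $y$ is live and unmarked, and $v$ is anywhere in front of $y$. Let
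$\mu=0$ for \ARC\ and $\mu=N_O-1$ for \CAR. Define
\[
\boxed{\,J=(\text{number of inversions})
 +\mu\cdot(\text{number of marked dead pages}).\,}
\]
Three numbers describe the effect of a request on $J$.
\begin{itemize}
\item If $x$ is a history page, $q$ is the number of dead pages in front of it
  in its list $L_i$ when the online step begins. Otherwise $q=0$.
\item If a live page is discarded, $e$ is the number of dead pages in its list
  $L_i$ at that moment. Otherwise $e=0$.
\item If \OPT\ misses and evicts $z$, then $g$ is the number of live pages other
  than $z$ in the list $L_i$ containing $z$, counted before the request. If $z$
  is absent, $g=0$.
\end{itemize}

\begin{lemma}\label{lem:J}
Over a whole request, $\Delta J\le-q-e$ if \OPT\ hits, and
$\Delta J\le\mu+g-e$ if \OPT\ misses.
\end{lemma}

\begin{proof}
After the request, $x$ is marked or at the front of a list, so it is the second
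member of no inversion. If \OPT\ hits, it was the second member of at least $q$
inversions before the request. In the rest of the proof we count only
inversions whose second member is not $x$.

If \OPT\ misses, making $x$ live adds nothing, and making $z$ dead adds at most
$g+\mu$. In the online step, moving or marking $x$ adds nothing, and a demotion
changes neither the order nor the marks. A recycled live page arrives at the
front of $L_2$, where it is in no inversion. A recycled dead page creates at
most $N_O-1$ inversions, since $x$ is not counted, and it loses a mark worth
$N_O-1$. A discard creates no inversion. A discarded live page is unmarked, is
last in its list, and differs from $x$, so its removal destroys $e$ inversions.
\end{proof}

\begin{lemma}\label{lem:e}
Let $s=N-N_O+1$. If a live page is discarded from $L_1$, then $e\ge s$. If one
is discarded from $L_2$, then $k\ge1$ and $e=\ell_2-(N_O-k)\ge s+k$, where $k$
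and $\ell_2$ are taken just before the discard.
\end{lemma}

\begin{proof}
At that moment $x$ is live and absent, so $k\ge1$. In the first case $L_1$ has
$N$ pages, of which at most $N_O-1$ are live. In the second case $L_2$ has at
least $N+1$ pages, of which exactly $N_O-k$ are live.
\end{proof}

Finally, call a state \emph{active} if $T_1$ contains a dead page. The online
step never turns an inactive state into an active one, because only $x$ can
enter $T_1$.

\begin{lemma}\label{lem:active}
Let $N_O=N$. If $x\in B_2$ and $q=0$, then at the start of the online step
$k\le t_1-1$ and the state is active.
\end{lemma}

\begin{proof}
All of $T_2\cup\{x\}$ is live, so $t_2+1\le N-k$, which is $k\le t_1-1$. At
most $k$ pages of $T_1$ are live, so at least one is dead.
\end{proof}

\subsection{The Exact Competitiveness of \ARC\ and \CAR}

We now come to the main result.

\begin{theorem}\label{thm:main}
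Let $N_O=N\ge2$ and let the learning rate be $1$. On every request sequence,
\ARC\ makes at most $(N+1)\,C_O$ faults and \CAR\ makes at most $2N\,C_O$
faults. Their competitiveness ratios are exactly $N+1$ and $2N$.
\end{theorem}

We prove (\ref{eq:goal}) with $\rho=\mu+N+1$, which is $N+1$ for \ARC\ and $2N$
for \CAR. Here $P=p$. Let $\kappa=\max\{k-2,0\}$. Let $a=1$ if $T_1$ is
nonempty and its first page is live, and $a=0$ otherwise. The potential is
\[
\boxed{\;\Phi=J+u+G,\qquad
G=\begin{cases}
k+\kappa & \text{in an inactive state,}\\
\max\{\,k+\kappa,\ t_1+\kappa,\ p+k-a\,\} & \text{in an active state.}
\end{cases}\;}
\]
We refer to the entries of the maximum as the first, second and third terms.
Four facts will be used.
\begin{enumerate}
\item[(F1)] We have $\kappa+a\le k$, and $\kappa+a\le k-1$ if $u\ge1$. Indeed,
  for $k\ge2$ we have $\kappa+a\le k-1$, and for $k\le1$ we have $\kappa=0$ and
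  $a\le k-u$.
\item[(F2)] We have $k+\kappa\le G\le N+k-a$, by (F1) and $k,t_1,p\le N$.
\item[(F3)] $G$ does not grow when $k$, $t_1$ or $p$ decreases, when $a$
  increases, or when the state becomes inactive. Replacing $k$ by $k+1$ raises
  $G$ by at most $1$ if $k\le1$, and by at most $2$ otherwise.
\item[(F4)] During an online miss, $a$ does not decrease as long as the state
  stays active. The reason is that $T_1$ stays nonempty, loses pages only at the
  back, and can gain only the live page $x$.
\end{enumerate}

\begin{lemma}\label{lem:online}
Over the online step alone, $c_A+\Delta(u+G)\le e+\min\{q,1\}$.
\end{lemma}

\begin{proof}
Unprimed values refer to the start of the online step, unless stated otherwise.
In Cases 1--3, $u$ does not change.

\smallskip\noindent\textbf{Case 1: $x$ is in the cache.}
Here $c_A=0$, and $G$ is affected only if \ARC\ moves $x$ from $T_1$ to $T_2$.
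Then $k$ and $t_1$ drop by $1$ and $a$ drops by at most $1$. None of the three
terms grows.

\smallskip\noindent\textbf{Case 2: $x\in B_1$.}
We have $k'\le k-1$, $t_1'\le t_1$ and $p'\le p+1$. If the state is inactive,
it stays so, and $G'\le G-1$. If it is active, then $q\ge1$, since all of $T_1$
is in front of $x$. Moreover $G'\le G$, by (F4) and $p'+k'\le p+k$.

\smallskip\noindent\textbf{Case 3: $x\in B_2$.}
None of $k,t_1,p$ grows, so $G'\le G$ by (F3) and (F4). This suffices if
$q\ge1$. Let $q=0$. By Lemma~\ref{lem:active} the state is active and
\begin{equation}\label{eq:first}
k'+\kappa'\le k+\kappa\le t_1+\kappa-1\le G-1 .
\end{equation}
We need $G'\le G-1$. If the final state is inactive, this is (\ref{eq:first}).
Otherwise $a'\ge a$, and we bound the other two terms.
\begin{itemize}
\item If some page leaves $T_1$, then $t_1'+\kappa'\le t_1+\kappa-1\le G-1$. If
  none does, the demotion is from $T_2$, and $t_1\le p-1$ by
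  Lemma~\ref{lem:side}. Then (F1) gives $t_1'+\kappa'\le p-1+k-a\le G-1$.
\item If $p\ge1$, then $p'+k'-a'\le p-1+k-a\le G-1$. If $p=0$, then
  $p'+k'-a'\le k'\le G-1$ by (\ref{eq:first}).
\end{itemize}

\noindent\textbf{Case 4: $x$ is absent.}
Recycling leaves $u$ unchanged and does not raise $G$, by (F3) and (F4). From
here on, unprimed values are those after all recycling. We account for the
demotion and the insertion together, and for the discard last.

The demotion and insertion lower $u$ by $1$, which pays for the fault. They
leave $k$ and $p$ unchanged and set $a$ to $1$. So $G$ could grow only through
its second term, when the state stays active and the demotion is from $T_2$. In
that event $t_1\le p$ by Lemma~\ref{lem:side}. Also $u\ge1$ because of $x$, so
(F1) gives
\[
(t_1+1)+\kappa\le p+k-a\le G .
\]
Thus these two moves do not raise $G$.

Discarding a dead page affects neither $u$ nor $G$. Discarding a live page from
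$L_1$ raises $u$ by $1\le e$ and leaves $G$ unchanged. Discarding a live page
from $L_2$ raises both $u$ and $k$ by $1$. Since $k\ge1$, (F3) shows that $G$
then grows by at most $k$. The total increase is at most $k+1$, which is at
most $e$ by Lemma~\ref{lem:e}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If \OPT\ hits, Lemmas~\ref{lem:J} and~\ref{lem:online} give
$c_A+\Delta\Phi\le0$. Suppose that \OPT\ misses and evicts $z$. Unprimed values
now refer to the state before \OPT's step.

\smallskip\noindent\textbf{Case A: $z\in L_2$.}
Then $g=N-k-1$. \OPT's step raises $k$ by at most $1$, does not lower $a$, and
does not turn an inactive state into an active one. By (F3) it raises $G$ by at
most $k+1$. It raises $u$ by $1$ if $x$ is absent, in which case $q=0$, and
otherwise leaves $u$ unchanged. So its change in $u$, plus $\min\{q,1\}$, is at
most $1$. By Lemmas~\ref{lem:J} and~\ref{lem:online},
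\[
c_A+\Delta\Phi\le(\mu+N-k-1-e)+(k+1)+1+e=\mu+N+1 .
\]

\noindent\textbf{Case B: $z\notin L_2$.}
Then $z$ is counted by $k$, and $g\le k-1$. We compare the states before and
after the whole request, and claim that
\begin{equation}\label{eq:claim}
c_A+(u'-u)+(k'-k)-a'\le e .
\end{equation}
If $x$ is in the online cache, then $c_A=0$, $u'\le u$ and $k'\le k$. If $x$ is
a history page, it ends in $L_2$, so $u'\le u$ and $k'\le k-1$. If $x$ is
absent, it ends at the front of $T_1$, so $a'=1=c_A$. In this last case
$u'\le u$ and $k'\le k$, apart from the effect of discarding a live page. Such
a discard adds $1$ to $u+k$ if it is from $L_1$, and $2$ if it is from $L_2$.
Lemma~\ref{lem:e} gives $e\ge1$ and $e\ge2$, respectively. This proves
(\ref{eq:claim}).

Now Lemma~\ref{lem:J}, (F2) and (\ref{eq:claim}) yield
\begin{align*}
c_A+\Delta\Phi
&\le c_A+(\mu+k-1-e)+(u'-u)+(N+k'-a')-(k+\kappa)\\
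&\le \mu+N+(k-1-\kappa)\ \le\ \mu+N+1 .
\end{align*}

\noindent\textbf{Completing the proof.}
On a sequence with fewer than $N$ distinct pages, $C_A=C_O$. Otherwise, when the
accounting starts, both algorithms have paid $N$ and hold the same pages. At
that time $\Phi=k+\kappa\le2N$. Summing (\ref{eq:goal}) and using $\Phi\ge0$ and
$\rho\ge3$, we get
\[
C_A\le3N+\rho\,(C_O-N)\le\rho\,C_O .
\]
Theorem~\ref{thm:lb} supplies the matching lower bounds.
\end{proof}

\subsection{Analyzing the Competitiveness with Unequal Cache Sizes}

When $N_O<N$, inversions disappear several at a time, and a simpler potential
can be used.

\begin{theorem}\label{thm:aug}
Let $1\le N_O<N$ and let the learning rate be $1$. Then \ARC\ is
$\frac{3(N+1)}{N-N_O+2}$-competitive and \CAR\ is
$\frac{3(N+N_O)}{N-N_O+2}$-competitive.
\end{theorem}

\begin{proof}
Let $s=N-N_O+1\ge2$ and $w=3/(s+1)$, and take
\[
\boxed{\,\Phi=wJ+u+2k+\tau .\,}
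\]
Let $\chi=1$ if $x\in B_2$ and $t_1\le1$, and $\chi=0$ otherwise. We claim that
the online step satisfies
\[
c_A+\Delta(u+2k+\tau)\le we+\chi .
\]
On a hit, none of $u,k,\tau$ grows. If $x\in B_1$, then $2k$ drops by at least
$2$ and $\tau$ grows by at most $1$. If $x\in B_2$, nothing grows, and by
Lemma~\ref{lem:tau} $\tau$ drops by at least $1$ unless $\chi=1$. If $x$ is
absent, $\tau$ does not grow and the insertion lowers $u$ by $1$. By
Lemma~\ref{lem:e}, discarding a live page then adds $1\le ws\le we$ if it is
from $L_1$, and $3=w(s+1)\le we$ if it is from $L_2$. The claim follows.

Suppose \OPT\ hits. If $\chi=1$, then $T_2$ has at least $N-1$ pages, of which
at most $N_O-1$ are live. So $wq\ge w(s-1)\ge1$. Thus $wq\ge\chi$ in any case,
and Lemma~\ref{lem:J} gives $c_A+\Delta\Phi\le0$.

Suppose \OPT\ misses. Its step leaves $\tau$ unchanged. It raises $u+2k$ by at
most $3$, and not at all if $x\in B_2$. Since $g\le N_O-1$, Lemma~\ref{lem:J}
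gives
\[
c_A+\Delta\Phi\le w(\mu+N_O-1)+3=\frac{3(N+1+\mu)}{N-N_O+2}.
\]
The initial potential and the cost incurred before the accounting starts are
bounded in terms of $N$, so the theorem follows.
\end{proof}

\subsection{Analyzing the Competitiveness with the Original Learning Rate}

With the original rate, one request to $B_1$ can raise $p$ by about $N$. Each
live page outside $L_2$ therefore needs a larger credit.

\begin{theorem}\label{thm:orig}
Let $N_O=N\ge2$. With the original learning rate, \ARC\ is $(2N+1)$-competitive
and \CAR\ is $3N$-competitive.
\end{theorem}

We first bound the increase of the parameter.

\begin{lemma}\label{lem:jump}
If $x\in B_1$ and $t_1'\ge1$, then $P'-P\le N-b_1$, where $b_1$ is taken before
the request.
\end{lemma}

\begin{proof}
$T_1$ is nonempty throughout the request, so $N-b_1\ge1$. Also $b_2\le N-b_1$.
As $N-b_1$ is an integer, it suffices to have $\delta\le N-b_1$. In \ARC, and in
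\CAR\ with a demotion from $T_1$, this holds because
$\delta\le\max\{1,b_2\}$. In \CAR\ with a demotion from $T_2$ we have
$\delta=\max\{1,(b_2+1)/b_1\}$, which is at most $N-b_1$ if $b_1\ge2$. If
instead $b_1=1$, we use that selecting $T_2$ while $T_1$ is nonempty requires
$p>1$. Then $P'-P\le N-2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orig}]
Let $d$ be the number of dead pages in $L_1$. Let $H=\tau$ in an active state
and $H=0$ otherwise. Take
\[
\boxed{\,\Phi=J+u+Q+H,\qquad Q=N^2-(N-k)(N-d).\,}
\]
Since $0\le k,d\le N$, the term $Q$ is nonnegative and nondecreasing in both
$k$ and $d$. Also $0\le H\le N+1$. We prove (\ref{eq:goal}) with
$\rho=\mu+2N+1$.

\medskip\noindent\textbf{The online step.}
At its start, let $r$ be the number of dead pages in $T_1$ if $x\in B_1$, and
let $r=\min\{q,1\}$ otherwise. In both cases $r\le q$. We claim that
\begin{equation}\label{eq:orig}
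c_A+\Delta(u+Q+H)\le e+r .
\end{equation}
The online step never raises $d$. By Lemma~\ref{lem:tau}, it does not raise $H$
unless $x\in B_1$.

\smallskip\noindent\textbf{Case 1: $x$ is in the cache.}
The cost is $0$, and none of $u,Q,H$ grows.

\smallskip\noindent\textbf{Case 2: $x\in B_1$.}
As $x$ is live, $d\le r+b_1-1$. Since $k$ drops, $Q$ drops by at least
$N-d\ge N-b_1+1-r$. If the final state is active, Lemma~\ref{lem:jump} gives
$\Delta H\le N-b_1$. The same bound is trivial if it is inactive. Since $u$ is
unchanged, (\ref{eq:orig}) follows.

\smallskip\noindent\textbf{Case 3: $x\in B_2$.}
None of $u,Q,H$ grows, which suffices if $r=1$. If $r=0$, the state is active by
Lemma~\ref{lem:active}. By Lemma~\ref{lem:tau}, either $\tau$ drops or $T_1$
becomes empty. In both cases $H$ drops by at least $1$.

\smallskip\noindent\textbf{Case 4: $x$ is absent.}
The insertion lowers $u$ by $1$ and pays for the fault. Only the discard of a
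live page can raise $u+Q$. If it is from $L_1$, it adds $1\le e$. If it is from
$L_2$, it adds $1+(N-d)$, with values taken just before the discard. At that
moment $\ell_1+\ell_2=2N$, and $\ell_1\le d+k-1$ because $x$ is live and absent.
By Lemma~\ref{lem:e},
\[
e=\ell_2-(N-k)=N-\ell_1+k\ge N-d+1 .
\]
This completes the proof of (\ref{eq:orig}).

\medskip\noindent\textbf{The whole request.}
If \OPT\ hits, (\ref{eq:orig}) and Lemma~\ref{lem:J} give
$c_A+\Delta\Phi\le0$. Suppose \OPT\ misses and evicts $z$. Let $k$ and $d$ have
their values from before its step, and let $\eta$ be the change of $u$ in that
step. Then $\eta\le1$, and $\eta\le0$ unless $x$ is absent. Hence
$\eta+r\le1$ whenever $x\notin B_1$.

\smallskip\noindent\textbf{Case A: $z\in L_2$.}
\OPT's step raises $k$ by at most $1$ and raises neither $d$ nor $H$. So it
raises $Q$ by at most $N-d$. If $x\in B_1$, then $\eta+r\le d$. Using
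$g\le N-1$, we obtain for every $x$ that
\[
c_A+\Delta\Phi\le\mu+(N-1)+(N-d)+\max\{1,d\}\le\mu+2N .
\]

\noindent\textbf{Case B: $z\notin L_2$ and $x\notin B_1$.}
\OPT's step does not raise $k$ and raises $d$ by at most $1$. So it raises $Q$
by at most $N-k$. It raises $H$ by at most $N+1$. Since $g\le k-1$,
\[
c_A+\Delta\Phi\le\mu+(k-1)+(N-k)+(N+1)+1=\mu+2N+1 .
\]

\noindent\textbf{Case C: $z\notin L_2$ and $x\in B_1$.}
Over the whole request, none of $u,k,d$ grows: page $z$ may join the dead pages
of $L_1$, but $x$ leaves them. Lemma~\ref{lem:J} and $H'\le N+1$ give directly
\[
c_A+\Delta\Phi\le1+\mu+(N-1)+(N+1)=\mu+2N+1 .
\]

Thus (\ref{eq:goal}) holds for every request. When the accounting starts, the
algorithm has paid $N$ and $\Phi=Q\le N^2$. Summing over the requests proves
the theorem.
\end{proof}

\section{Conclusions and Future Work}
\label{sec:concl}

With unit learning rate and equal cache sizes, the worst case of both
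algorithms is now known exactly. \ARC\ gives up only an additive $1$ to the best
deterministic ratio. \CAR\ gives up a factor of $2$, because a marked page can
pass through $T_2$ twice after its last use.

Two gaps remain. For the original learning rate, our upper and lower bounds
differ by $N$. For unit rate and $N_O<N$, Theorem~\ref{thm:aug} is within
factors $3$ and $6$ of the lower bound of Sleator and Tarjan, but the exact
ratios are unknown. It would also be useful to know whether a rate faster than
$1$ can keep the practical advantages of the original rule while avoiding the
behavior in Theorem~\ref{thm:noaug}.

\end{document}
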